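# JOINT NORMALITY AND SHARP ADAPTIVE ESTIMATION FOR THE FIRST, SECOND AND HIGHER ORDER PARAMETERS OF A HEAVY TAIL

Claude

*Autonomous unpublished manuscript*

## Summary

Consider an i.i.d. sample from a distribution whose tail is a sum of $m\ge2$ powers, with unknown exponents and non-zero coefficients, plus a remainder of smaller order. Suppose that at the chosen threshold the last power dominates the sampling error and the remainder is negligible. We show that the censored likelihood then has a local maximizer which can be located from the data, and that the estimated exponents are jointly asymptotically normal with an explicit covariance matrix. For $m=2$ this removes the existence assumption and the third order condition from the theorem of Peng & Qi (2004), and corrects its covariance matrix. For remainders bounded by $Lx^{-\gamma}$, we find the exact asymptotic minimax error of adaptive estimation of each exponent, including the second order parameter. The constant is the value of a convex variational problem. A single estimator, using none of $m$, $\gamma$ and $L$, attains this error uniformly over compact parameter sets. For the Burr, Fréchet and Student distributions it estimates every exponent with error $O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

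*Key words:* Adaptive estimation, censored likelihood, exact minimax constant, Prony's method, second order parameter, tail index.

## 1. Introduction

Extrapolation in a heavy tail is governed by the tail index, while the accuracy of the usual estimators of that index is governed by the second order parameter. The latter determines the bias of the estimator of Hill (1975) and the best number of order statistics to use (Hall & Welsh, 1985). It also enters the bias corrections of Feuerverger & Hall (1999), Beirlant et al. (1999), Caeiro, Gomes & Pestana (2005) and Beirlant, Joossens & Segers (2009). This paper asks how accurately the two parameters, and those of higher order, can be estimated together.

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{n,1}\le\dots\le X_{n,n}$. Put $U(v)=\inf\{x:1-F(x)\le1/v\}$. The standard second order model is

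$$1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad c>0,\ d\ne0,\ \beta>\alpha>0. \tag{1}$$

Write $\rho=1-\beta/\alpha$ and $A(t)=-\alpha^{-2}(\beta-\alpha)dc^{-\beta/\alpha}t^{\rho}$. Peng & Qi (2004) fitted the two powers in (1) by maximum likelihood after censoring the data at $X_{n,n-k}$. They assumed a third order condition, under which

$$\frac1{B(t)}\Big\{\frac{\log U(tx)-\log U(t)-\alpha^{-1}\log x}{A(t)}-\frac{x^\rho-1}{\rho}\Big\} \tag{2}$$

has a finite limit as $t\to\infty$ for each $x>0$, where $B(t)\to0$ and $|B|$ is regularly varying. They also assumed that the likelihood equations have a solution, and that

$$k\to\infty,\quad \sqrt k|A(n/k)|\to\infty,\quad \sqrt kA^2(n/k)\to0,\quad \sqrt k|A(n/k)B(n/k)|\to0. \tag{3}$$

Their theorem states joint normality, at rate $\sqrt k$ for $\alpha$ and $\sqrt k|A(n/k)|$ for $\beta$. By (3), the second rate is always $o(n^{1/4})$. Other asymptotically normal estimators of the second order parameter in a third order framework are given by Fraga Alves, Gomes & de Haan (2003) and Deme, Gardes & Girard (2013). Caeiro & Gomes (2015) study bias reduction for such estimators.

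Optimality theory has concentrated on the tail index, in classes consisting of one power and a bounded remainder. Hall & Welsh (1984) found the minimax rate there, and Drees (2001) obtained sharp risk bounds. Carpentier & Kim (2015) showed, without matching constants, that $n$ must be replaced by $n/\log\log n$ when the order of the remainder is unknown; see also Boucheron & Thomas (2015). Recently Zhou (2026) constructed honest confidence sets for the tail index which allow a prescribed number of further powers, with exponents tied to multiples of $\rho$. In that work $\rho$ is a nuisance parameter, and the coefficient $d$ may vanish, a case we exclude. We know of no earlier minimax theory for the second order parameter itself.

We work with the model

$$1-F(x)=\sum_{j=1}^m c_jx^{-\alpha_j}+o(x^{-\alpha_m}), \tag{4}$$

where $\theta=(c_1,\dots,c_m,\alpha_1,\dots,\alpha_m)$ belongs to

$$\Theta_m=\{\theta:\ c_1>0,\ c_2\cdots c_m\ne0,\ 0<\alpha_1<\dots<\alpha_m\}.$$

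Thus $\alpha_1=\alpha$ and $\alpha_2=\beta$, and no relation among the exponents is assumed. Theorem 1 gives existence and joint normality of censored likelihood estimators of all $m$ exponents, without any regular variation of the remainder. Theorems 2 and 3 show that, for a remainder bounded by $Lx^{-\gamma}$ with $\gamma>\alpha_m$ unknown, the minimax error for $\alpha_j$ is exactly

$$\delta_{n,j}(\theta,\gamma,L)=K_j\,\frac{L}{|c_j|}\Big(\frac{2c_1\log\log n}{L^2n}\Big)^{(\gamma-\alpha_j)/(2\gamma-\alpha_1)}, \tag{5}$$

with $K_j$ defined in (14). Ignorance of $m$ and $L$ causes no further loss, even in the constant.

Section 2 describes the estimators and states the results. Section 3 applies them to tails with an infinite expansion, where the rate for $\beta$ comes arbitrarily close to $\sqrt n$. The proofs are in the Appendix.

## 2. Methodology

It is convenient to use a logarithmic scale. Put

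$$S(y)=1-F(e^y),\qquad S_\theta(y)=\sum_jc_je^{-\alpha_jy}.$$

Both of our estimators use the interpolation method of Prony (1795). Given numbers $\mu_0,\dots,\mu_{2l-1}$, their *Prony solution of order $l$* is the solution of

$$\sum_{j=1}^lu_je^{-\alpha_jr}=\mu_r,\qquad r=0,\dots,2l-1, \tag{6}$$

with all $u_j\neq0$ and $0<\alpha_1<\dots<\alpha_l$. It is unique if it exists (see Lemma 1).

We begin with the likelihood. Let $T=X_{n,n-k}$ and $Z_i=\log(X_{n,n-i+1}/T)$ for $i\le k$. Reparametrize by $w_j=(n/k)c_jT^{-\alpha_j}$. When the remainder in (4) is ignored, the censored log-likelihood divided by $k$ is, up to an additive constant,

$$\ell(w,\boldsymbol\alpha)=\frac1k\sum_{i=1}^k\log g_{w,\boldsymbol\alpha}(Z_i)+\Big(\frac nk-1\Big)\log\Big(1-\frac kn\sum_jw_j\Big), \tag{7}$$

where $g_{w,\boldsymbol\alpha}(y)=\sum_jw_j\alpha_je^{-\alpha_jy}$.

A rule is needed to select a stationary point of $\ell$. Let $(\tilde w,\tilde{\boldsymbol\alpha})$ be the Prony solution of order $m$ for $\mu_r=k^{-1}\#\{i:Z_i\ge r\}$. Let $(\hat w,\hat{\boldsymbol\alpha})$ maximize $\ell$ over the box

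$$\max_{j\le m}\max\big(|w_j-\tilde w_j|,\ |\tilde w_j|\,|\alpha_j-\tilde\alpha_j|\big)\le k^{-1/4}|\tilde w_m|^{1/2}. \tag{8}$$

If either step fails, the estimator may be defined arbitrarily.

Let $U_\theta(v)$ be the solution $x$ of $S_\theta(\log x)=1/v$ in a neighbourhood of infinity. The relative sizes of the $j$th power and of the remainder at the threshold are measured by

$$A_j=c_jc_1^{-\alpha_j/\alpha_1}(n/k)^{1-\alpha_j/\alpha_1},\qquad R_n=\sup_{v\ge n/(2k)}|\log U(v)-\log U_\theta(v)|.$$

Note that $A_1=1$. Define the matrix $\Sigma$ by

$$\Sigma_{ij}=\frac{\alpha_1v_iv_j}{\alpha_i+\alpha_j-\alpha_1},\qquad v_j=\frac{(2\alpha_j-\alpha_1)^2}{\alpha_j}\prod_{l\ne j}\Big(\frac{\alpha_j+\alpha_l-\alpha_1}{\alpha_j-\alpha_l}\Big)^2. \tag{9}$$

**Theorem 1.** *Let (4) hold with $m\ge2$, and suppose*

$$k\to\infty,\qquad k/n\to0,\qquad\sqrt k|A_m|\to\infty,\qquad\sqrt kR_n=O(1). \tag{10}$$

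*(i) With probability tending to one, the box (8) is defined, $\ell$ has exactly one stationary point in it, and this point is $(\hat w,\hat{\boldsymbol\alpha})$. For every $j\le m$ we have $\hat w_j/A_j\xrightarrow{p}1$ and $\sqrt kA_j(\hat\alpha_j-\alpha_j)=O_p(1)$.*

*(ii) If also $\sqrt kR_n\to0$, then*

$$\big(\sqrt kA_j(\hat\alpha_j-\alpha_j)\big)_{j\le m}\xrightarrow{d}N(0,\Sigma). \tag{11}$$

*Both statements remain true if $F$ and $\theta$ depend on $n$ and $\theta$ converges in $\Theta_m$, with $\Sigma$ evaluated at the limit.*

**Remark 1.** By Lemma 2, (4) alone gives $R_n=o(|A_m|)$. Hence sequences $k$ for which (11) holds always exist: let $\sqrt k|A_m|$ diverge slowly enough. Lemma 2 also shows that (1)–(3) imply the assumptions of part (ii) with $m=2$. So under the remaining conditions of Peng & Qi (2004), a consistent solution of their likelihood equations does exist with probability tending to one. We make no assertion about stationary points outside (8).

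**Remark 2.** Take $m=2$ and $\lambda=\beta/\alpha$. Since $A(n/k)=-\alpha^{-2}(\beta-\alpha)A_2$, the limit $(N_1,N_2)$ of $\big(\sqrt k(\hat\alpha-\alpha),\sqrt kA(n/k)(\hat\beta-\beta)\big)$ satisfies

$$EN_1^2=\frac{\alpha^2\lambda^4}{(\lambda-1)^4},\qquad EN_1N_2=-\frac{\alpha\lambda^2(2\lambda-1)^2}{(\lambda-1)^3},\qquad EN_2^2=\frac{\lambda^2(2\lambda-1)^3}{(\lambda-1)^2}.$$

The first entry agrees with Peng & Qi (2004), but the other two do not. Their values result if $N_2$ is multiplied by $-(\lambda-1)^2/\{\lambda^2(2\lambda-1)^2\}$. This is $-\alpha$ times the coefficient of $A(n/k)(\hat\beta-\beta)$ in their equation (41), so the factor appears to have been lost in solving that equation.

We now turn to the best possible accuracy. Fix $x_0=e^{y_0}\ge1$. For $\theta\in\Theta_m$, $\gamma>\alpha_m$ and $L>0$, let $\mathcal F(\theta,\gamma,L)$ be the set of all distribution functions such that

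$$\Big|1-F(x)-\sum_{j=1}^mc_jx^{-\alpha_j}\Big|\le Lx^{-\gamma},\qquad x\ge x_0. \tag{12}$$

No continuity is required. For $a,b\in\mathbb R^m$ and a locally absolutely continuous function $H$ on $\mathbb R$, put

$$p_{a,b}(u)=\sum_{i=1}^m(a_i-b_iu)e^{-\alpha_iu},\qquad\mathcal E(H)=\frac1{\alpha_1}\int_{-\infty}^\infty H'(u)^2e^{\alpha_1u}\,du. \tag{13}$$

The constant in (5) is

$$K_j=K_j(\boldsymbol\alpha,\gamma)=\sup\big\{b_j:\ \mathcal E(H)\le1,\ \ |H(u)-p_{a,b}(u)|\le e^{-\gamma u}\text{ for all }u\in\mathbb R\big\}, \tag{14}$$

where the supremum is over $(H,a,b)$. It is positive and finite by Lemma 3.

To construct an estimator attaining (5), put $z=(2\log\log n)^{1/2}$, and fix integers $M=M_n\to\infty$ with $M^3=o(\log\log\log n)$. Let $N(y)=\#\{i:X_i>e^y\}$. Call an integer $s\ge0$ *active* if $N(s)\ge\log n$.

Let $\mathcal P_s$ be the partition of $(s,\infty)$ into $M^2$ consecutive cells $(y,y+1/M]$ and the cell $(s+M,\infty)$. For a cell $I$, let $N_I$ be the number of the $\log X_i$ in $I$, and let $G_\theta(I)=-\int_IS_\theta'(y)\,dy$. For every order $l\ge1$ and integer $t\ge0$ define

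$$D(\theta',s)^2=\sum_{I\in\mathcal P_s}\frac{(N_I-nG_{\theta'}(I))^2}{N_I\vee1},$$

$$\mathcal C_l(t)=\{\theta'\in\Theta_l:\ D(\theta',s)\le(1+4/M)z\ \text{ for all active }s\ge t\}.$$

These sets increase with $t$ and eventually equal $\Theta_l$. Let $\hat t_l$ be the least $t$ for which $\mathcal C_l(t)$ is not empty.

Fix $j\le M$. For $l\ge j$ and $t\ge\hat t_l$ we use two closed intervals. The first, $J_l(t)$, is the closed convex hull of $\{\alpha'_j:\theta'\in\mathcal C_l(t)\}$. For the second, let $(\tilde u_i(s),\tilde\alpha_i(s))_{i\le l}$ be the Prony solution of order $l$ for $\mu_r=N(s+r)/n$. Let $J^\circ_l(t)$ be the interval with

$$\text{centre }\ \tilde\alpha_j(t+M^3)\quad\text{and half-length }\ e^{-M^2}\frac{z\sqrt{N(t)}}{n|\tilde u_j(t)|}. \tag{15}$$

Put $J_l^\circ(t)=\mathbb R$ if one of the two Prony solutions does not exist.

For each $q\in\{1,2,3\}$ perform the following pass. Start at the point $0$. For $l=M,M-1,\dots,j$ in turn, move to the nearest point of $J_l^\circ(\hat t_l+qM)$, and then to the nearest point of $J_l(\hat t_l+qM)$. The estimator $\alpha_j^*$ is the median of the three final points. For $j>M$ put $\alpha_j^*=0$. These estimators depend only on the cell counts, so they are measurable.

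**Theorem 2.** *Let $m\ge2$, and let $\mathcal K$ be a compact subset of $\{(\theta,\gamma,L):\theta\in\Theta_m,\ \gamma>\alpha_m,\ L>0\}$. For every $\epsilon>0$,*

$$\sup_{(\theta,\gamma,L)\in\mathcal K}\ \sup_{F\in\mathcal F(\theta,\gamma,L)}P_F\big\{|\alpha_j^*-\alpha_j|>(1+\epsilon)\delta_{n,j}(\theta,\gamma,L)\text{ for some }j\le m\big\}\to0.$$

The next theorem shows that no smaller constant is possible, even locally and even when $m$ and $L$ are known. The infima are over all estimators based on the whole sample.

**Theorem 3.** *Fix $m\ge2$, $j\le m$, $\theta\in\Theta_m$, $\gamma>\alpha_m$ and $L>0$. Let $y_0$ be so large that $S_\theta$ is decreasing and at most one on $[y_0,\infty)$.*

*(i) For every neighbourhood $\mathcal U$ of $(\theta,\gamma)$ in $\{(\theta',\gamma'):\theta'\in\Theta_m,\ \gamma'>\alpha'_m\}$ and every $\epsilon\in(0,1)$,*

$$\inf_{\check\alpha}\ \sup_{(\theta',\gamma')\in\mathcal U}\ \sup_{F\in\mathcal F(\theta',\gamma',L)}P_F\big\{|\check\alpha-\alpha'_j|>(1-\epsilon)\delta_{n,j}(\theta',\gamma',L)\big\}\to1.$$

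*(ii) When $\gamma$ is known, there is $\kappa>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{|\theta'-\theta|\le1/\log n}\ \sup_{F\in\mathcal F(\theta',\gamma,L)}P_F\big\{|\check\alpha-\alpha'_j|>\kappa n^{-(\gamma-\alpha_j)/(2\gamma-\alpha_1)}\big\}\ge\frac16.$$

**Remark 3.** Take $k=\lfloor n^{2(\gamma-\alpha_1)/(2\gamma-\alpha_1)}\rfloor$. By Lemma 2, (10) holds along every sequence of distributions from the classes in Theorem 3(ii), and $\sqrt k|A_j|\asymp n^{(\gamma-\alpha_j)/(2\gamma-\alpha_1)}$. Thus the censored likelihood estimator with this $k$ attains the local minimax rate for all $m$ exponents at once.

**Remark 4.** Lowering a threshold until a test rejects is the idea of Lepski (1990). It was applied to tails by Grama & Spokoiny (2008) and Carpentier & Kim (2015), among others. The quantity (14) is a modulus of continuity in the sense of Donoho (1994), and extremal problems of this type give sharp adaptive constants in Gaussian models (Lepski & Spokoiny, 1997). Our lower bound combines tail perturbations in the manner of Hall & Welsh (1984) with a standard truncation of averaged likelihood ratios; compare Dümbgen & Spokoiny (2001). The successive projections over $l$ and the median of three passes serve to keep the constant exact when $m$ and $L$ are unknown.

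**Remark 5.** The sequence $M$ grows extremely slowly. The purpose of $\alpha_j^*$ is to establish the attainable accuracy, and we make no claim about its behaviour in samples of moderate size.

## 3. Application to standard distributions

Say that $F$ has a *full expansion* if there are non-zero $c_j$ and exponents $0<\alpha_1<\alpha_2<\dots\to\infty$ such that (4) holds for every $m$. Expanding in powers of $1/x$ gives the following examples.

| Distribution | $\alpha_j$ |
|---|---|
| Burr, $1-F(x)=(1+x^{\beta-\alpha})^{-\alpha/(\beta-\alpha)}$ | $\alpha+(j-1)(\beta-\alpha)$ |
| Fréchet, $F(x)=\exp(-x^{-\alpha})$ | $j\alpha$ |
| Student with $\alpha$ degrees of freedom | $\alpha+2(j-1)$ |

**Corollary 1.** *Let $F$ have a full expansion.*

*(i) For every $j$ and $\epsilon>0$, $\alpha_j^*-\alpha_j=O_p(n^{-1/2+\epsilon})$.*

*(ii) Let $k=\lfloor n^\tau\rfloor$ with $0<\tau<1$, and put $\zeta=(2-\tau)/(2-2\tau)$. Suppose $\alpha_m<\zeta\alpha_1<\alpha_{m+1}$ for some $m\ge2$. Let $\hat m$ be the least $l\ge2$ with $\alpha^*_{l+1}\ge\zeta\alpha_1^*$, or $2$ if there is none. Then $P(\hat m=m)\to1$, and the censored likelihood estimator of order $\hat m$ satisfies (11), also with $\hat w_j$ in place of $A_j$. Its rate for $\alpha_j$ is $n^{\tau/2-(1-\tau)(\alpha_j/\alpha_1-1)}$.*

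For the Fréchet distribution, (3) restricts the rates for $\alpha$ and $\beta$ to $o(n^{2/5})$ and $o(n^{1/5})$. With $\tau=0.9$, Corollary 1 gives a centred joint normal limit at rates $n^{0.45}$ and $n^{0.35}$. Both exponents tend to $1/2$ as $\tau\to1$. The price is a covariance matrix (9) which grows with the order.

## Appendix

Throughout, $C$ and $c$ denote positive constants which do not depend on $n$ and may change from line to line. For vectors, $|\cdot|$ is the maximum norm.

### A. Derivation of (9)

Let $\mathcal I$ be the Gram matrix in $L^2(0,\infty)$ of the $2m$ linearly independent functions

$$e_j(y)=\alpha_1^{-1/2}\alpha_je^{-\lambda_jy},\qquad e_{m+j}(y)=\alpha_1^{-1/2}(1-\alpha_jy)e^{-\lambda_jy},$$

where $\lambda_j=\alpha_j-\alpha_1/2$. It will appear as the limiting information matrix. We show that the lower right $m\times m$ block of $\mathcal I^{-1}$ is $\Sigma$. The argument is the classical Blaschke product computation for exponential systems; Zhou (2026) uses the related Müntz distance formula for the tail index.

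Put $\Pi(s)=\prod_l(s-\lambda_l)/(s+\lambda_l)$, so that $v_j=1/\{\alpha_j\Pi'(\lambda_j)^2\}$. The rational function

$$\hat f_j(s)=\sqrt{\alpha_1}\,v_j\,\Pi(s)^2/(s-\lambda_j)$$

vanishes at infinity and has only double poles, at the points $-\lambda_l$. It is therefore the Laplace transform of a function $f_j$ in the span of $e_1,\dots,e_{2m}$.

For all $i$ we have $\hat f_j(\lambda_i)=0$ and $\hat f_j'(\lambda_i)=1\{i=j\}\sqrt{\alpha_1}/\alpha_j$. Hence $\langle f_j,e_i\rangle=0$ and $\langle f_j,e_{m+i}\rangle=1\{i=j\}$. Thus $f_j$ belongs to the dual basis, and $(\mathcal I^{-1})_{m+i,m+j}=\langle f_i,f_j\rangle$. Since $|\Pi|=1$ on the imaginary axis, Plancherel's formula gives

$$\langle f_i,f_j\rangle=\frac{\alpha_1v_iv_j}{2\pi}\int_{-\infty}^\infty\frac{dx}{(\lambda_i-\mathrm ix)(\lambda_j+\mathrm ix)}=\frac{\alpha_1v_iv_j}{\lambda_i+\lambda_j}=\Sigma_{ij}.$$

### B. Proof of Theorem 1

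The first lemma is a stability bound for (6). Its constants do not depend on the amplitudes $u_j$, which will be of very different orders.

**Lemma 1.** *If (6) has a Prony solution of order $l$, then no other real exponential sum with at most $l$ terms takes the values $\mu_r$.*

*Moreover, let $\boldsymbol\alpha$ range over a compact subset of $\{0<\alpha_1<\dots<\alpha_l\}$. There are $c,C>0$ with the following property. If all $u_j\ne0$ and $\mu_r=\sum_ju_je^{-\alpha_jr}+\eta_r$ with $|\eta|\le c\min_j|u_j|$, then the Prony solution $(u',\boldsymbol\alpha')$ exists and*

$$|u_j'-u_j|+|u_j|\,|\alpha'_j-\alpha_j|\le C|\eta|,\qquad j\le l.$$

*Proof.* The difference of two such sums has at most $2l$ distinct exponents and vanishes at $2l$ consecutive integers. It is zero by Vandermonde's determinant.

For existence, use coordinates $h=(a,b)$ with $a_j=u_j'-u_j$ and $b_j=u_j(\alpha_j'-\alpha_j)$. Put $\Phi_r(h)=\sum_j(u_j'e^{-\alpha_j'r}-u_je^{-\alpha_jr})$. Its partial derivatives are $e^{-\alpha_j'r}$ and $-(u_j'/u_j)re^{-\alpha_j'r}$. So, when $|h|/\min_j|u_j|$ is small,

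$$\Phi'(h)=W+O\big(|h|/\min_j|u_j|\big),$$

where $W=\Phi'(0)$ is an invertible confluent Vandermonde matrix depending only on $\boldsymbol\alpha$. For small $c$, the map $h\mapsto h-W^{-1}(\Phi(h)-\eta)$ has Lipschitz constant at most $1/2$ on the ball $|h|\le2\|W^{-1}\||\eta|$, and maps this ball into itself. Its fixed point is the required solution. ∎

**Lemma 2.** *Let $k/n\to0$.*

*(i) Under (4), $R_n=o(|A_m|)$. Under (12), $R_n=O((k/n)^{\gamma/\alpha_1-1})$, uniformly over compact parameter sets.*

*(ii) Under (1) and (2), with $m=2$, $R_n=O\big(A^2(n/k)+|A(n/k)B(n/k)|\big)$.*

*Proof.* (i) Let $y=\log U_\theta(v)$, so that $e^{\alpha_1y}\sim c_1v$. Put

$$\Delta=Ce^{\alpha_1y}\sup_{y'\ge y-1}|S(y')-S_\theta(y')|,$$

which tends to zero. We have $-S_\theta'(y)\sim c_1\alpha_1e^{-\alpha_1y}$. Hence, for large $C$ and $v$, $S(y+\Delta)\le1/v$ and $S(y')>1/v$ for $y-1\le y'<y-\Delta$. Thus $|\log U(v)-y|\le\Delta$, which gives both claims.

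(ii) The function $Q(t)=\log U(t)-\alpha^{-1}\log(ct)-A(t)/\rho$, with $c$ as in (1), tends to zero. By (2), $Q(2t)-Q(t)=O(|A(t)B(t)|)$. Since $|AB|$ is regularly varying with negative index, summing over $t,2t,4t,\dots$ gives $Q(t)=O(|A(t)B(t)|)$. Direct inversion of the two-term tail gives

$$\log U_\theta(t)=\alpha^{-1}\log(ct)+A(t)/\rho+O(A^2(t)).$$

Subtract, and use Potter's bounds to take the supremum over $t\ge n/(2k)$. ∎

*Proof of Theorem 1.* Write $X_i=U(V_i)$, with $V_i$ independent standard Pareto variables. Since $(k/n)V_{n,n-k}\xrightarrow{p}1$, it suffices to argue conditionally on $V_{n,n-k}=v$, along any sequence $v\sim n/k$.

Define $Z_i^0$ as $Z_i$, but with $U_\theta$ in place of $U$. Then $|Z_i-Z_i^0|\le2R_n$. Up to order, the $Z_i^0$ are i.i.d. with density $g_0=g_{w^0,\boldsymbol\alpha}$, where

$$w_j^0=vc_jU_\theta(v)^{-\alpha_j},\qquad\sum_jw_j^0=1,\qquad w_j^0/A_j\to1.$$

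Let $\bar G$ and $\bar G_k$ be the true and empirical survival functions of the $Z_i^0$. Then $E|\bar G_k(y)-\bar G(y)|\le Ck^{-1/2}e^{-\alpha_1y/2}$. Integrating by parts, and using the mean value theorem to pass from $Z_i^0$ to $Z_i$, we obtain

$$\sup_f\Big|\frac1k\sum_if(Z_i)-\int_0^\infty fg_0\Big|\le\int_0^\infty(1+y)^2|\bar G_k-\bar G|\,dy+O_p(R_n)=O_p(k^{-1/2}). \tag{16}$$

The supremum is over all $C^1$ functions with $|f'(y)|\le(1+y)^2$.

Introduce local coordinates $h=(a,b)$ by $w_j=w_j^0+a_j$ and $\alpha_j'=\alpha_j+b_j/w_j^0$. Write $g_h$ and $\ell(h)$ accordingly, and denote $h$-derivatives by dots. Put $\varrho=k^{-1/4}|A_m|^{1/2}$. By (10), $k^{-1/2}=o(\varrho)$ and $\varrho=o(|A_m|)$.

The number $\mu_r$ used in (8) lies between $\bar G_k(r+2R_n)$ and the left limit of $\bar G_k$ at $r-2R_n$. So $\mu_r=\sum_jw_j^0e^{-\alpha_jr}+O_p(k^{-1/2})$. By Lemma 1, the Prony solution exists with probability tending to one and has local coordinates $O_p(k^{-1/2})$. Consequently, with probability tending to one, the box (8) contains $\{|h|\le\varrho/2\}$ and is contained in $\{|h|\le2\varrho\}$.

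The following statements hold uniformly on $|h|\le2\varrho$. We have $w_j/w_j^0\to1$ and $\alpha_j'-\alpha_j\to0$. Therefore $g_h(y)/(\alpha_1'e^{-\alpha_1'y})\to1$ uniformly in $y\ge0$. Also

$$\partial_{a_j}g_h=\alpha_j'e^{-\alpha_j'y},\qquad\partial_{b_j}g_h=(w_j/w_j^0)(1-\alpha_j'y)e^{-\alpha_j'y}.$$

A second differentiation in $h$ introduces at most a factor of order $(1+y)/|A_m|$. Hence the entries of

$$\dot g_h/g_h,\qquad\dot g_h\dot g_h^{\top}/g_h^2,\qquad|A_m|\,\ddot g_h/g_h,$$

and their $y$-derivatives, are bounded by $C(1+y)^2$. Moreover $\int(1+y)^2|g_h-g_0|=O(\varrho)$.

Since $\int g_h=\sum_jw_j$ is affine in $h$, we have $\int\ddot g_h=0$. Thus (16) yields

$$\frac1k\sum_i\frac{\ddot g_h}{g_h}(Z_i)=\int\frac{\ddot g_h}{g_h}(g_0-g_h)+O_p\Big(\frac{k^{-1/2}}{|A_m|}\Big)=O_p\Big(\frac{\varrho}{|A_m|}\Big)=o_p(1).$$

By (16) and dominated convergence, $k^{-1}\sum_i(\dot g_h\dot g_h^\top/g_h^2)(Z_i)=\mathcal I+o_p(1)$. The last term of (7) has Hessian $O(k/n)$. Therefore

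$$\sup_{|h|\le2\varrho}\|\ddot\ell(h)+\mathcal I\|\xrightarrow{p}0. \tag{17}$$

At $h=0$, the last term of (7) has gradient $-\int\dot g_0$. Hence

$$\sqrt k\,\dot\ell(0)=\frac1{\sqrt k}\sum_i\Big\{\frac{\dot g_0}{g_0}(Z_i^0)-\int\dot g_0\Big\}+O_p(\sqrt kR_n). \tag{18}$$

The first term on the right converges to $N(0,\mathcal I)$ by Lyapunov's theorem.

By (17), with probability tending to one $\ell$ is strictly concave on the box and satisfies $\ell(h)\le\ell(0)+C|h||\dot\ell(0)|-c|h|^2$ there. So its maximizer $\hat h$ is $O_p(k^{-1/2})$. It is therefore an interior point, and the only stationary point in the box. This proves (i).

Finally, (17) gives $\sqrt k\,\hat h=\mathcal I^{-1}\sqrt k\,\dot\ell(0)+o_p(1)$. The last $m$ coordinates of $\hat h$ are $w_j^0(\hat\alpha_j-\alpha_j)$, so (ii) follows from (18) and Appendix A. All the bounds used are locally uniform in $\theta$, and involve $F$ only through $R_n$. This proves the last assertion. ∎

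### C. Proof of Theorem 2

We first collect the properties of (14). Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Lemma 3.** *(i) $0<K_j<\infty$.*

*(ii) Let $(\boldsymbol\alpha_n,\gamma_n)\to(\boldsymbol\alpha,\gamma)$. Let $p_n$ be of the form (13), with exponents $\boldsymbol\alpha_n$ and bounded coefficients $(a_n,b_n)$. Let $H_n$ be locally absolutely continuous on intervals $I_n$ which eventually contain every compact set. Suppose $|H_n-p_n|\le e^{-\gamma_nu}+o(1)$ locally uniformly, and*

$$\limsup_n\alpha_{n,1}^{-1}\int_{I_n}H_n'(u)^2e^{\alpha_{n,1}u}du\le1.$$

*Then $\limsup_n|b_{n,j}|\le K_j(\boldsymbol\alpha,\gamma)$.*

*(iii) For each $\eta\in(0,1)$ there are $p=p_{a,b}$ and $\xi\in C_c^\infty(\mathbb R)$ such that*

$$b_j\ge(1-\eta)K_j,\qquad\mathcal E(\chi p+\xi)<1,\qquad\sup_ue^{\gamma u}|\xi-(1-\chi)p|(u)<1.$$

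*(iv) $K_j$ is continuous in $(\boldsymbol\alpha,\gamma)$.*

*Proof.* (i) Call $(H,p)$ feasible if it satisfies the constraints in (14). A feasible $H$ vanishes at $+\infty$, so $|H(u)|\le e^{-\alpha_1u/2}$ by the Cauchy–Schwarz inequality. Thus $|p(r)|\le2$ for $r=0,\dots,2m-1$. Invertibility of the matrix $W$ in Lemma 1 now bounds $(a,b)$, locally uniformly in $\boldsymbol\alpha$. On the other hand, since $\gamma>\alpha_m$, a small multiple of $(\chi p,p)$ is feasible for every $p$. So $K_j>0$.

(ii) The $H_n$ are bounded in the Sobolev space $W^{1,2}$ of each compact interval. Any subsequence has a further subsequence along which $(a_n,b_n)$ converges, $H_n$ converges locally uniformly, and $H_n'$ converges weakly in $L^2$ on compact sets. The limit is feasible by weak lower semicontinuity. The claim follows because the feasible set is symmetric.

(iii) Take a feasible $(H,p)$ with $b_j$ close to $K_j$. For $u<v$,

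$$|H(u)-H(v)|\le e^{-\alpha_1u/2}\Big(\alpha_1^{-1}\int_{-\infty}^vH'(x)^2e^{\alpha_1x}dx\Big)^{1/2}.$$

Hence $e^{\alpha_1u/2}H(u)\to0$ as $u\to-\infty$. For $s\ge1$ define

$$H_s(u)=\begin{cases}\chi(u+s)H(u),&u\le0,\\ H(u)+\chi(u-s)(p-H)(u),&u>0.\end{cases}$$

The limit just proved and the bound $|p-H|\le e^{-\gamma u}$ give $\mathcal E(H_s-H)\to0$ as $s\to\infty$. For large $s$ we have $|p|\le e^{-\gamma u}$ on $(-\infty,1-s]$, and therefore $|H_s-p|\le e^{-\gamma u}$ everywhere.

Multiply $(H_s,p)$ by a fixed number slightly below one, and take $s$ large. Both constraints become strict. The function $H_s-\chi p$ has compact support and a square integrable derivative. Mollification approximates it uniformly and in $W^{1,2}$, within a fixed compact set, and gives $\xi$.

(iv) Upper semicontinuity follows from (ii) and the bound in the proof of (i). The strict inequalities in (iii) persist when $(\boldsymbol\alpha,\gamma)$ is changed slightly and $a,b,\xi$ are kept fixed. This gives lower semicontinuity. ∎

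We shall use the noise level

$$\sigma(t)=z\,(c_1e^{-\alpha_1t}/n)^{1/2}.$$

If $t$ solves $Le^{-\gamma t}=\sigma(t)$, then (5) reads

$$\delta_{n,j}(\theta,\gamma,L)=K_j\sigma(t)e^{\alpha_jt}/|c_j|. \tag{19}$$

The *coordinates $(a,b)$ of $\theta'$ relative to $\theta$ at level $t$* are defined by

$$c_i'e^{-\alpha_i't}=c_ie^{-\alpha_it}+\sigma(t)a_i,\qquad\alpha_i'=\alpha_i+\omega_ib_i,\qquad\omega_i=\sigma(t)e^{\alpha_it}/c_i. \tag{20}$$

In these coordinates

$$\frac{(S_{\theta'}-S_\theta)(t+u)}{\sigma(t)}=\sum_ie^{-\alpha_iu}\Big\{a_ie^{-\omega_ib_iu}+\frac{e^{-\omega_ib_iu}-1}{\omega_i}\Big\}. \tag{21}$$

If $(a,b)$ is bounded and $\omega\to0$, the difference between (21) and $p_{a,b}$ tends to zero locally uniformly, and so does its derivative.

To prove Theorem 2 it suffices to fix $j$ and to consider a sequence $F\in\mathcal F(\theta,\gamma,L)$ whose parameters depend on $n$ and converge in $\mathcal K$. For $l\le m$, let $\theta^l$ consist of the first $l$ terms of $\theta$. Put $\gamma_l=\alpha_{l+1}$ for $l<m$, and $\gamma_m=\gamma$. Then $|S-S_{\theta^l}|(y)\le Ce^{-\gamma_ly}$ for $y\ge y_0$.

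Let $t_l$ solve $Le^{-\gamma_lt}=\sigma(t)$. For large $n$ we have $t_l\ge t_m$ and

$$t_l\sim\frac{\log n}{2\gamma_l-\alpha_1},\qquad\sigma(t_l)e^{\alpha_lt_l}\le n^{-c},\qquad nS(t_l)\ge n^c. \tag{22}$$

By the choice of $M$, $e^{CM^3}=o(z)$ for every $C$.

Write $P(I)$ for the probability that $\log X_1\in I$. Since $S(y)=c_1e^{-\alpha_1y}(1+O(n^{-c}))$ for $y\ge t_m-M$, we have

$$P(I)=(1+o(1))\int_Ic_1\alpha_1e^{-\alpha_1y}dy \tag{23}$$

uniformly over $I\in\mathcal P_s$ and $s\ge t_m-M$. Put

$$D_0(s)^2=\sum_{I\in\mathcal P_s}\frac{(N_I-nP(I))^2}{nP(I)},\qquad\mathcal S=\mathbb Z\cap\bigcup_{l\le m}[t_l-M,\ t_l+2M^3].$$

**Lemma 4.** *The event $\Omega_n$ on which the following statements hold has probability tending to one.*

*(a) For every active $s\ge t_m-M$, we have $D_0(s)\le(1+3/M)z$, and $|N_I/(nP(I))-1|\le M^{-2}$ for all $I\in\mathcal P_s$.*

*(b) Every $s\in\mathcal S$ is active and satisfies $D_0(s)\le M^3$.*

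*Proof.* Let $\bar s=O(\log n)$ be the largest integer with $nS(\bar s)\ge\frac12\log n$. By Chebyshev's inequality for $N(\bar s+1)$, with probability tending to one no $s>\bar s$ is active.

For $t_m-M\le s\le\bar s$, (23) gives $nP(I)\ge(\log n)^{2/3}$. Chernoff's inequality and a union bound over $O(M^2\log n)$ cells give the assertion about $N_I$.

Next, $D_0(s)$ is the Euclidean norm of a vector $Y_s\in\mathbb R^{M^2+1}$ of standardized counts. For a unit vector $e$, $\langle e,Y_s\rangle$ is a sum of independent centred variables bounded by $2(\log n)^{-1/3}$, with total variance at most one. Bernstein's inequality gives, for large $n$,

$$P\{\langle e,Y_s\rangle>(1+1/M)z\}\le2(\log n)^{-1-2/M}.$$

The unit sphere has a $1/M$-net with at most $(3M)^{M^2+1}$ points, and $D_0(s)$ is at most $(1-1/M)^{-1}$ times the maximum of $\langle e,Y_s\rangle$ over this net. Since $(3M)^{M^2+1}(\log n)^{-2/M}\to0$, a union bound over the net and over $s$ completes the proof of (a).

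Finally, $ED_0(s)^2\le M^2+1$ and $\mathcal S$ has $O(M^3)$ elements. By Markov's inequality the bound in (b) fails with probability $O(1/M)$. This bound implies $N(s)\ge nS(s)-M^3\sqrt{nS(s)}$, which exceeds $\log n$ by (22). ∎

*Proof of Theorem 2.* We work on $\Omega_n$, with $n$ large; the rest of the argument is deterministic. For $s\in\mathcal S$ and $r=0,\dots,2m-1$, the half-line $(s+r,\infty)$ is a union of cells of $\mathcal P_s$. The Cauchy–Schwarz inequality therefore gives

$$|N(s+r)/n-S(s+r)|\le CM^3\sigma(s)/z, \tag{24}$$

$$|S_{\theta'}(s+r)-S(s+r)|\le C\sigma(s)\qquad\text{for every }l\text{ and }\theta'\in\mathcal C_l(s). \tag{25}$$

*Step 1. If $l\le m$ and $t\ge t_l+M/3$, then $\theta^l\in\mathcal C_l(t)$. In particular $\hat t_l\le t_l+M/3+1$.*

For $s\ge t_l+M/3$, (23) gives

$$n\sum_{I\in\mathcal P_s}\frac{(P(I)-G_{\theta^l}(I))^2}{P(I)}\le CM^3ne^{-(2\gamma_l-\alpha_1)s}\le CM^3z^2e^{-cM}.$$

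If $s$ is also active, Lemma 4(a) and the triangle inequality yield

$$D(\theta^l,s)\le(1-M^{-2})^{-1/2}\{1+3/M+o(1/M)\}z\le(1+4/M)z.$$

*Step 2. If $l<m$, then $\hat t_l>t_l-M/3$.*

Otherwise there is $\theta'\in\mathcal C_l(s)$ with $s=\lfloor t_l-M/3\rfloor$. By (25),

$$S_{\theta'}(s+r)=S_{\theta^{l+1}}(s+r)+O\big(\sigma(s)+e^{-\gamma_{l+1}s}\big),\qquad r=0,\dots,2l+1.$$

The error is $o(e^{-\alpha_{l+1}s})$, because $\gamma_{l+1}>\alpha_{l+1}$ and

$$\sigma(s)e^{\alpha_{l+1}s}=Le^{(\alpha_{l+1}-\alpha_1/2)(s-t_l)}\to0.$$

By Lemma 1, these $2l+2$ numbers have a Prony solution of order $l+1$. They cannot then be the values of a sum with $l$ terms, which is a contradiction.

*Step 3. Let $j\le l\le m$ and $d_l=\sigma(t_l)e^{\alpha_jt_l}$. If $t_l\le t\le t_l+4M$, then $J_l^\circ(t)$ contains $\alpha_j$ and has length $o(d_l)$, uniformly in $t$.*

Let $s=t_l+v$ be an integer with $0\le v\le2M^3$. By (24),

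$$|N(s+r)/n-S_{\theta^l}(s+r)|\le C\sigma(t_l)(e^{-\gamma_lv}+M^3/z).$$

This is $o(e^{-\alpha_ls})$ by (22). Lemma 1 shows that the Prony solution of order $l$ at $s$ exists, that $\tilde u_j(s)\sim c_je^{-\alpha_js}$, and that

$$|\tilde\alpha_j(s)-\alpha_j|\le Cd_l\big(e^{-(\gamma_l-\alpha_j)v}+M^3e^{\alpha_jv}/z\big).$$

So the centre in (15) is within $d_le^{-cM^3}$ of $\alpha_j$, while the half-length is $d_le^{-M^2+O(M)}$. Both claims follow.

*Step 4. If $t\le t_m-M/3$, then every $\theta'\in\mathcal C_m(t)$ satisfies $|\alpha_j'-\alpha_j|\le(1+\epsilon)\delta_{n,j}$.*

Take any sequence of samples in $\Omega_n$ and of such $\theta'$. Let $(a,b)$ be the coordinates (20) of $\theta'$ relative to $\theta$ at level $t_m$. Apply (25) and Lemma 1 at $s=\lceil t_m\rceil$, which is permitted by (22). Since $0\le s-t_m<1$, it follows that $(a,b)$ is bounded. By (19) and Lemma 3(iv), it suffices to show that $\limsup|b_j|$ is at most the limit of $K_j$.

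Put $s_1=\lceil t_m-M/3\rceil\ge t$. On $[s_1-t_m,\ s_1+M-t_m]$, let $H_n$ be the linear interpolant of

$$u\mapsto(S_{\theta'}-S)(t_m+u)/\sigma(t_m)$$

at the shifted endpoints of the cells of $\mathcal P_{s_1}$. By (12) and (21), $|H_n-p_{a,b}|\le e^{-\gamma u}+o(1)$ at the nodes in any compact set. The mesh tends to zero, so this inequality holds locally uniformly.

On the shifted cell $I$, the slope of $H_n$ is $M(P(I)-G_{\theta'}(I))/\sigma(t_m)$. Using (23), the definition of $\sigma$ and then Lemma 4, we obtain

$$\begin{aligned}\frac1{\alpha_1}\int H_n'(u)^2e^{\alpha_1u}du&\le\frac{1+o(1)}{z^2}\,n\sum_{I\in\mathcal P_{s_1}}\frac{(G_{\theta'}(I)-P(I))^2}{P(I)}\\&\le\frac{1+o(1)}{z^2}\{D(\theta',s_1)+M^3\}^2\le1+o(1).\end{aligned}$$

Lemma 3(ii) completes the step.

*Step 5. Conclusion.* By Step 1, the three numbers $\hat t_m+qM$ are at most $t_m+4M$. At most one of them lies in $(t_m-M/3,\ t_m+M/3)$. Consider a pass for which $t=\hat t_m+qM$ lies outside this interval, and look at the two moves of order $m$.

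If $t\le t_m-M/3$, the second move ends within $(1+\epsilon)\delta_{n,j}$ of $\alpha_j$, by Step 4. If $t\ge t_m+M/3$, the first move ends within $o(d_m)=o(\delta_{n,j})$ of $\alpha_j$, by Step 3. The second move then does not increase the error, because $\alpha_j\in J_m(t)$ by Step 1. In both cases the conclusion holds whatever happened at the orders above $m$.

For $j\le l<m$, Steps 1 and 2 place $\hat t_l+qM$ in $[t_l+M/3,\ t_l+4M]$. By Steps 1 and 3, both intervals of order $l$ contain $\alpha_j$. So the remaining moves do not increase the error.

Hence at least two passes end within $(1+\epsilon)\delta_{n,j}$ of $\alpha_j$, and the same is true of the median. ∎

### D. Proof of Theorem 3

Now $\theta,\gamma,L$ are fixed, and $\sigma(t)$ is always formed with this $\theta$. Take $p=p_{a,b}$ and $\xi$ from Lemma 3(iii) with $\eta=\epsilon/3$, and put $H=\chi p+\xi$. Choose $u_0\ge1$ such that $\xi$ vanishes outside $[-u_0,u_0]$, and fix $\gamma_-\in(\alpha_m,\gamma)$.

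Let $t_*$ solve $Le^{-\gamma t}=\sigma(t)$. For general $t$ define $\gamma(t)$ by $Le^{-\gamma(t)t}=\sigma(t)$. Then $\gamma(t)\to\gamma$ whenever $t/t_*\to1$.

Call a sequence $(S^0,\theta^0,t^0)$ a *base* if $S^0$ is a survival function, $t^0/t_*\to1$, $|\theta^0-\theta|=O(n^{-c})$ for some $c>0$, and

$$|S^0-S_{\theta^0}|(t^0+u)\le C\sigma(t^0)e^{-\gamma_-u}1\{u\le u_0\},\qquad t^0+u\ge y_0. \tag{26}$$

We identify a survival function of $\log X$ with the corresponding distribution of $X$.

**Lemma 5.** *Let $(S^0,\theta^0,t^0)$ be a base. Put $\nu=\lfloor\log n/(\log\log n)^2\rfloor$ and $\mathcal T=\{t^0+i\log\log n:1\le i\le\nu\}$. There are pairs $(S^t,\theta^t)$, $t\in\mathcal T$, such that the following statements hold for large $n$, uniformly in $t$.*

*(a) $(S^t,\theta^t,t)$ is a base, and $S^t\in\mathcal F(\theta^t,\gamma(t),L)$.*

*(b) $|\alpha^t_j-\alpha^0_j|\sim b_j\sigma(t)e^{\alpha_jt}/|c_j|$ and $\delta_{n,j}(\theta^t,\gamma(t),L)\sim K_j\sigma(t)e^{\alpha_jt}/|c_j|$.*

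*(c) If $P_0$ and $P_t$ are the laws given by $S^0$ and $S^t$, the total variation distance between $P_0^n$ and $\nu^{-1}\sum_tP_t^n$ tends to zero.*

*Proof.* Let $\theta^t$ have coordinates $(a,b)$ relative to $\theta^0$ at level $t$, as in (20). Since $t/t_*\to1$ and $\gamma>\alpha_m$, both $\omega$ and $\theta^t-\theta$ are $O(n^{-c})$. Statement (b) follows from (19), (20) and Lemma 3(iv).

Let $p_t(u)=(S_{\theta^t}-S_{\theta^0})(t+u)/\sigma(t)$. By (21), $p_t\to p$ and $p_t'\to p'$ locally uniformly, and

$$|p_t(u)|+|p_t'(u)|\le\begin{cases}Ce^{-\gamma_-u},&u\le0,\\ Ce^{-0.9\alpha_1u},&u\ge0.\end{cases} \tag{27}$$

Put $H_t=\chi p_t+\xi$, and define

$$S^t(t+u)=S^0(t+u)+\sigma(t)H_t(u).$$

For $u\ge-u_0$ we have $S^0(t+u)=S_{\theta^0}(t+u)$ by (26). Uniformly in this range, the density of $S^0$ is

$$f_0(t+u)=(1+o(1))\,c_1\alpha_1e^{-\alpha_1t}e^{-\alpha_1^0u}. \tag{28}$$

The function $S^t$ equals $S^0$ for $u\le-u_0$. It equals the decreasing function $S_{\theta^t}$ for $u\ge u_0$. In between, its density is $(1+o(1))f_0$, because $\sigma(t)e^{\alpha_1t}\to0$. So $S^t$ is a survival function.

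Furthermore,

$$(S^t-S_{\theta^t})(t+u)=(S^0-S_{\theta^0})(t+u)+\sigma(t)\{\xi-(1-\chi)p_t\}(u).$$

By (26), the first term on the right vanishes for $u\ge0$. For $u<0$ its absolute value is at most

$$Ce^{-(\gamma_--\alpha_1/2)(t-t^0)}\sigma(t)e^{-\gamma_-u}=o(1)\,\sigma(t)e^{-\gamma_-u}.$$

Together with (27), this shows that $(S^t,\theta^t,t)$ is a base. By (27) again, $e^{\gamma(t)u}\{\xi-(1-\chi)p_t\}$ converges uniformly on $\mathbb R$ to $e^{\gamma u}\{\xi-(1-\chi)p\}$, whose supremum norm is below one. Therefore, for $t+u\ge y_0$,

$$|S^t-S_{\theta^t}|(t+u)\le\sigma(t)e^{-\gamma(t)u}=Le^{-\gamma(t)(t+u)}.$$

This proves (a).

For (c), let $h_t=dP_t/dP_0-1$. At $t+u$ it equals $-\sigma(t)H_t'(u)/f_0(t+u)$ if $u\ge-u_0$, and zero otherwise. From (27), (28) and dominated convergence,

$$nE_0h_t^2=z^2\{\mathcal E(H)+o(1)\},\qquad nE_0|h_t|^3\le Cz^3(ne^{-\alpha_1t})^{-1/2}\to0, \tag{29}$$

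$$n|E_0h_th_{t'}|\le Cz^2e^{-\alpha_1|t-t'|/3}\to0\qquad(t\ne t'). \tag{30}$$

Write $\mathcal E(H)=1-2\kappa$ with $\kappa>0$, and let $\Lambda_t=dP_t^n/dP_0^n$. For $h\ge-1$ we have

$$(1+h)\log(1+h)\le h+h^2/2+|h|^3,\qquad(1+h)\log^2(1+h)\le h^2.$$

So by (29), under $P_t^n$ the variable $\log\Lambda_t$ has mean at most $(1-2\kappa+o(1))\log\nu$ and variance $O(\log\nu)$. Hence $P_t^n(\Lambda_t\le\nu^{1-\kappa})\to1$, uniformly in $t$.

It follows that

$$\bar\Lambda=\nu^{-1}\sum_t\Lambda_t1\{\Lambda_t\le\nu^{1-\kappa}\}$$

satisfies $E_0\bar\Lambda\to1$. By (30),

$$E_0\bar\Lambda^2\le\nu^{-\kappa}+\max_{t\ne t'}(1+E_0h_th_{t'})^n\to1.$$

Thus $\bar\Lambda\to1$ in $L^2$. The part discarded by the truncation is non-negative and has mean tending to zero. So $\nu^{-1}\sum_t\Lambda_t\to1$ in $L^1$, which is (c). ∎

*Proof of Theorem 3.* (i) Suppose the assertion fails. Then, along a subsequence, there are estimators $\check\alpha$ and a number $\pi_0>0$ such that the event

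$$\{|\check\alpha-\alpha_j'|\le(1-\epsilon)\delta_{n,j}(\theta',\gamma',L)\}$$

has probability at least $\pi_0$ under every distribution in the supremum.

Let $S^{(0)}$ equal $S_\theta$ on $[y_0,\infty)$, with the remaining mass at $y_0$. It belongs to $\mathcal F(\theta,\gamma,L)$, and $(S^{(0)},\theta,t_*)$ is a base. We define further bases inductively. Let $P^{(q)}$, $\alpha_j^{(q)}$, $\delta^{(q)}$ and $E_q$ denote the law of the sample, the exponent, the error (5) and the above event for the $q$th base.

Apply Lemma 5 to the $q$th base. As the next base take the alternative under which $E_0\cup\dots\cup E_q$ is most probable. Its parameters eventually lie in $\mathcal U$. By Lemma 5(c),

$$P^{(q+1)}(E_0\cup\dots\cup E_q)\ge P^{(q)}(E_0\cup\dots\cup E_q)-o(1).$$

The quantity $\sigma(t)e^{\alpha_jt}$ grows exponentially in $t$, and successive levels differ by at least $\log\log n$. So Lemma 5(b) gives $\delta^{(q)}=o(\delta^{(q+1)})$ and

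$$|\alpha_j^{(q+1)}-\alpha_j^{(q')}|\ge(1-\epsilon/3-o(1))\,\delta^{(q+1)},\qquad q'\le q.$$

Hence $E_{q+1}$ is eventually disjoint from $E_0,\dots,E_q$. By induction, for each fixed $q$,

$$P^{(q)}(E_0\cup\dots\cup E_q)\ge(q+1)\pi_0-o(1).$$

This is impossible when $(q+1)\pi_0>1$.

(ii) Take $\epsilon=1/2$, and replace $z$ by $1$ in the definitions of $\sigma$ and $t_*$. Carry out the construction of Lemma 5 from $S^0=S^{(0)}$ at the single level $t=t_*$. No separation of levels is needed, since $S^0=S_\theta$ on $[y_0,\infty)$. We obtain $S^t\in\mathcal F(\theta^t,\gamma,L)$ with

$$|\theta^t-\theta|=O(n^{-c}),\qquad|\alpha_j^t-\alpha_j|\asymp n^{-(\gamma-\alpha_j)/(2\gamma-\alpha_1)}.$$

By (29), $E_0\Lambda_t^2\le e$ for large $n$. So the total variation distance between $P_0^n$ and $P_t^n$ is at most $\frac12\sqrt{e-1}<\frac23$. Under at least one of these two laws, any estimator errs by at least $|\alpha_j^t-\alpha_j|/2$ with probability at least $1/6$. ∎

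### E. Proof of Corollary 1

For every $m\ge2$, $F$ satisfies (12) with $\gamma=\alpha_{m+1}$ and some $L$. The estimator $\alpha_j^*$ does not depend on $m$, and $(\alpha_{m+1}-\alpha_j)/(2\alpha_{m+1}-\alpha_1)\to1/2$ as $m\to\infty$. So (i) follows from Theorem 2.

In (ii), consistency of $\alpha_1^*,\dots,\alpha^*_{m+1}$ gives $P(\hat m=m)\to1$. By the definition of $A_j$ and Lemma 2,

$$\sqrt k|A_j|\asymp n^{(1-\tau)(\zeta-\alpha_j/\alpha_1)},\qquad\sqrt kR_n=O\big(n^{(1-\tau)(\zeta-\alpha_{m+1}/\alpha_1)}\big).$$

Thus $\sqrt k|A_m|\to\infty$ and $\sqrt kR_n\to0$, and Theorem 1 applies. ∎

## References

Beirlant, J., Dierckx, G., Goegebeur, Y. & Matthys, G. (1999). Tail index estimation and an exponential regression model. *Extremes* **2**, 177–200.

Beirlant, J., Joossens, E. & Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. *J. Statist. Plann. Inference* **139**, 2800–2815.

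Boucheron, S. & Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9**, 2751–2792.

Caeiro, F. & Gomes, M.I. (2015). Bias reduction in the estimation of a shape second-order parameter of a heavy-tailed model. *J. Statist. Comput. Simul.* **85**, 3405–3419.

Caeiro, F., Gomes, M.I. & Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *REVSTAT* **3**, 113–136.

Carpentier, A. & Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**, 1133–1144.

Deme, E., Gardes, L. & Girard, S. (2013). On the estimation of the second order parameter for heavy-tailed distributions. *REVSTAT* **11**, 277–299.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266–294.

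Dümbgen, L. & Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Feuerverger, A. & Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* **27**, 760–781.

Fraga Alves, M.I., Gomes, M.I. & de Haan, L. (2003). A new class of semi-parametric estimators of the second order parameter. *Port. Math.* **60**, 193–213.

Grama, I. & Spokoiny, V. (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36**, 1619–1648.

Hall, P. & Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

Hall, P. & Welsh, A.H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13**, 331–341.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

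Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lepski, O.V. & Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512–2546.

Peng, L. & Qi, Y. (2004). Estimating the first- and second-order parameters of a heavy-tailed distribution. *Aust. N. Z. J. Stat.* **46**, 305–312.

Prony, G.R. de (1795). Essai expérimental et analytique. *J. École Polytechnique* **1**(2), 24–76.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
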